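# Truthful Distribution of Buying Rights when Buyers Can Hoard

Claude

*Autonomous unpublished manuscript*

## Abstract

Rationing a scarce resource requires knowing who needs it, but buyers who fear a shortage can overstate their need and store the excess. The theory of the repeated market with buying rights assumes public claims and constant supply. We remove both assumptions and determine how much can still be distributed. As in that model, buyers have a constant need per round, can store the resource, and have no utility for money.

Our main theorem says that over a finite horizon, in the worst case over distributions of claims, truthfulness amounts to one constraint: *total consumption must never fall*. Every feasible nondecreasing plan is implemented by a deterministic, coalition-proof mechanism. Conversely, take any finite forecast of supply. If there are many buyers and their claims span sufficiently many orders of magnitude, then expected consumption under every Bayesian truthful mechanism can be forced arbitrarily close to such a plan.

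Without a forecast or discounting, an optimal rule spreads each shipment evenly over the remaining rounds. It loses at most a $1/e$ fraction of the utility of centralized distribution. For long horizons this loss is unavoidable, even in instances where supply almost certainly covers every claim. With an infinite horizon, a discount factor in $[1/2,1)$ and claims in $[1,\kappa]$, the best fraction that a truthful randomized mechanism can guarantee is $\Theta(1/\log\log\kappa)$.

## 1 Introduction

An authority that rations medicine, fuel or food faces two unknowns. It does not know how much each buyer needs, and it does not know how much will arrive next month. The two problems interact. A buyer who is fully served today may still ask for more, because a private stock protects her against a later cut.

Sychrovský, Černý and Loebl [2025], building on Jedličková et al. [2022], study a repeated market in which the authority issues tradable *buying rights* according to the buyers' claims. They measure unfairness by *frustration*, the fraction of an entitlement that a buyer fails to obtain. Their main result is that rights halve the frustration of the free market when claims are public and supply is constant. They leave open how to elicit claims truthfully, what happens under time-dependent supply, and which way of distributing rights is best. We treat these questions together.

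Either unknown is harmless by itself. If claims are public, the authority hands out the resource as it arrives. If supply is constant, it can impose a common cap on all claims, and then nobody gains by lying. Now take two rounds, one buyer who needs $1$ per round, and a hundred who need $1/100$ each. Two units arrive in the first round, exactly enough for everyone. A small buyer who fears an empty second round asks for $2/100$, which is below the cap. If all of them secure this amount, nothing is left for the large buyer.

We show that no scheme of prices, lotteries or trade avoids this conflict in the worst case. The best guarantee is attained in two stages:

1. *Smoothing*: the authority issues a volume of rights that it can sustain until the end, whatever happens to supply.
2. *Rights distribution*: this volume is divided by a common cap on the declared claims.

The common cap is the uniform rule, which Sprumont [1991] characterized by efficiency, anonymity and strategy-proofness in a single round. Cachon and Lariviere [1999] study its truthfulness in supply chains, where inflated orders are a known cause of the bullwhip effect [Lee et al. 1997]. Recent work elicits claims by making them costly [Zumer et al. 2026], or from agents who are visited in sequence and dislike excess [Salamat et al. 2026]. Dynamic sharing with private demands has been studied for resources that cannot be stored [Freeman et al. 2018]. Auctions with online supply rely on payments that buyers care about [Babaioff et al. 2015; Goel et al. 2013]. Closest in spirit is the result of Cole and Kocherlakota [2001] that hidden storage severely limits insurance against private income shocks. We know of no earlier tight bounds for truthful rationing with hidden storage.

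The constant $1-1/e$ is familiar from online matching [Karp et al. 1990]. There it is the price of not knowing the future. Here an authority that knows the claims loses nothing by acting online, so the whole loss comes from incentives. We borrow the word *ratchet* from Dybvig [1995], who assumes that consumption cannot decline. In our setting this constraint is a conclusion.

### 1.1 Organization and contributions

Section 2 defines the model. In Section 3, Theorem 1 shows that nondecreasing plans are truthfully implementable, and that over a finite horizon nothing else is implementable for all distributions of claims. Theorem 2 finds the best plan when there is no forecast and no discounting. This plan gives the optimal guarantee on every supply sequence separately, and its aggregate frustration is at most $1/e$.

Section 4 varies the model. Theorem 3 gives the bound $\Theta(1/\log\log\kappa)$ for the discounted infinite horizon, where a different mechanism is needed. Proposition 1 treats claims that change over time.

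The lower bounds in Theorems 1–3 need many buyers and a very wide range of claims. The mechanisms allocate the resource directly and treat supply as exogenous.

## 2 Problem Statement

We follow the terminology of Sychrovský et al. [2025]. A divisible *Good* is distributed to a set $B$ of $n$ buyers in rounds $\tau=1,\dots,T$, where $T$ may be infinite. In round $\tau$, a shipment of $V^\tau\ge0$ units reaches the sellers, who can store it. The sequence $V$ belongs to a known set $\mathcal V$ of *scenarios*. Having no forecast means that $\mathcal V$ contains all sequences.

Buyer $b$ has a private *Claim* $D_b>0$, and $\Delta=\sum_bD_b$ is the total Claim. She starts with no stock. If she holds $G_b^\tau$ units after the delivery in round $\tau$, she consumes $\min\{D_b,G_b^\tau\}$ and keeps the rest. Her utility is

$$u_b=\sum_\tau\beta_\tau\min\{D_b,G_b^\tau\},$$

where the weights $\beta_1\ge\beta_2\ge\dots>0$ have a finite sum. The *undiscounted* case has $T<\infty$ and $\beta_\tau=1$. Money gives buyers no utility.

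### 2.1 Mechanisms and truthfulness

**Definition 1.** A *mechanism* receives declared Claims and delivers $x_b^\tau\ge0$ units to buyer $b$ in round $\tau$. The deliveries depend only on the declarations, on $V^1,\dots,V^\tau$, and on the mechanism's random choices. They always satisfy $\sum_{s\le\tau}\sum_bx_b^s\le\sum_{s\le\tau}V^s$.

**Definition 2.** A mechanism is *truthful* if declaring $D_b$ maximizes the expected utility of $b$, for every scenario and all declarations of the others. A deterministic mechanism is *coalition-proof* if, in every scenario, any joint misreport that benefits some buyer strictly harms one of the buyers who misreport.

A *prior* specifies $n$, a distribution from which the Claims are drawn independently, and an independent distribution of $V$. A mechanism is *Bayesian truthful* if declaring $D_b$ is optimal in expectation over the supply, the truthful declarations of the others, and the mechanism's choices.

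Our mechanisms are truthful. The lower bounds in Theorems 1–3 assume only Bayesian truthfulness, and they allow the mechanism to know the prior.

**Remark 1 (Markets).** Consider any market game, with any prices and any rules for issuing and trading Right. Suppose that incomes are independent of Claims, nobody has advance information about supply, and delivered Good is neither monitored nor taken back. Then a buyer can play as if she had any other Claim. In a Bayes–Nash equilibrium, the map from Claims to deliveries is therefore a Bayesian truthful mechanism. The lower bounds in Theorems 1–3 apply to all such equilibria.

### 2.2 Aggregate frustration

Our benchmark is the *centralized distribution*. It knows the Claims and in each round meets as much of them as the stock allows. Its total consumption through round $\tau$ is

$$\min_{0\le s\le\tau}\ \big(V^1+\dots+V^s+(\tau-s)\Delta\big).\tag{1}$$

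Indeed, each term bounds the consumption under any mechanism. The centralized distribution attains the term for its last round $s\le\tau$ with a shortage, or $s=0$ if there is none. Since the weights are nonincreasing, its total utility $U^*$ is the largest possible.

**Definition 3.** The *aggregate frustration* of a mechanism with total utility $U=\sum_bu_b$ is $1-\mathbb E[U]/U^*$, and zero if $U^*=0$.

Suppose supply equals $\Delta$ in every round, so that each buyer is entitled to her Claim. Aggregate frustration is then the average of the individual frustrations of Sychrovský et al., with buyers weighted by Claim and rounds by $\beta_\tau$. Their own average weights buyers equally. Ours measures the share of the need that goes unmet.

## 3 Repeated Market with Private Claims

We first describe a family of truthful mechanisms. We then show that it exhausts what can be guaranteed, and identify its best member when there is no forecast.

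### 3.1 Ratchet mechanism

**Definition 4.** A *plan* assigns to each scenario volumes $c^\tau\ge0$, where $c^\tau$ depends only on $V^1,\dots,V^\tau$ and $\sum_{s\le\tau}c^s\le\sum_{s\le\tau}V^s$. It is a *ratchet plan* if $c^1\le c^2\le\cdots$ in every scenario.

**Definition 5.** Fix a ratchet plan and public weights $w_b>0$ that sum to one. In round $\tau$, the *Ratchet mechanism* gives buyer $b$ the Right to

$$x_b^\tau=\min\{D_b,w_b\lambda^\tau\}$$

units and delivers them. Here $\lambda^\tau=\infty$ if $c^\tau\ge\Delta$. Otherwise $\lambda^\tau$ is the unique level at which $\sum_bx_b^\tau=c^\tau$.

**Remark 2 (Weights).** Each buyer receives at least $\min\{D_b,w_bc^\tau\}$. Equal weights give the uniform rule. One may also take $w_b$ to be the average of a buyer's income share and a fixed entitlement share. This is her stationary share in the market of Sychrovský et al.

### 3.2 Ratchet plans characterize truthful distribution

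**Theorem 1.**

(a) *For every ratchet plan, the Ratchet mechanism is truthful and coalition-proof. Total consumption in round $\tau$ is $\min\{c^\tau,\Delta\}$.*

(b) *Let $T$ and $\mathcal V$ be finite, and give each scenario positive probability. For all $\bar\Delta,\varepsilon>0$, there are a number of buyers and a distribution of Claims with the following properties. The total Claim has mean $\bar\Delta$, and is within $\varepsilon$ of $\bar\Delta$ with probability at least $1-\varepsilon$. For every Bayesian truthful mechanism there is a ratchet plan $c\le\bar\Delta$ such that, in every scenario and every round $\tau$, expected total consumption is within $\varepsilon$ of $c^\tau$.*

For a given forecast and total Claim, the best guarantee over all distributions of Claims is therefore the value of a linear program: maximize $\mathbb E\sum_\tau\beta_\tau c^\tau$ over ratchet plans bounded by $\bar\Delta$.

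*Proof.* Under true declarations no buyer receives more than her Claim, so everything delivered is consumed at once. This gives the formula in (a). The rest follows from two lemmas.

**Lemma 1.** *The Ratchet mechanism is coalition-proof, and hence truthful.*

*Proof.* Fix a scenario, and let $\lambda^\tau$ be the levels under the true Claims. They are nondecreasing in $\tau$. Given declarations $D'$, let $\mu$ be the smallest value of $D'_b/w_b$ among buyers with $D'_b<D_b$. Put $\mu=\infty$ if there are none.

In a round with $\lambda^\tau\le\mu$, no buyer $b$ receives more than $w_b\lambda^\tau$ under $D'$. This is trivial if $\lambda^\tau=\infty$. Otherwise

$$\sum_b\min\{D'_b,w_b\lambda^\tau\}\ \ge\ \sum_b\min\{D_b,w_b\lambda^\tau\}=c^\tau,$$

so a level that gave anyone more would exceed the volume $c^\tau$.

Suppose that $\lambda^\tau\le\mu$ in all rounds. If $w_b\lambda^\tau\le D_b$, then every earlier delivery to $b$ was at most $D_b$, so she enters round $\tau$ without stock. Her consumption is thus at most $\min\{D_b,w_b\lambda^\tau\}$ in every round, and nobody gains.

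Suppose instead that $\lambda^\tau>\mu$ in some round. Let $i$ be an underreporting buyer who attains $\mu$. In each such round she receives at most $D'_i<\min\{D_i,w_i\lambda^\tau\}$. In every other round she receives at most $w_i\lambda^\tau$, which is her truthful amount. She never has stock, so she is strictly worse off. ∎

For the converse we use a geometric ladder of Claims, a version of the equal-revenue distribution from auction theory. The *$(K,\Gamma)$-ladder* takes the values $d_k=d_0\Gamma^k$ for $k=1,\dots,K$, with probabilities proportional to $1/d_k$. Each value contributes equally to the expected total Claim $\bar\Delta$. The next lemma also covers $T=\infty$.

**Lemma 2.** *Normalize $\sum_\tau\beta_\tau=1$ and let $H\le T$ be finite. Draw the Claims from a $(K,\Gamma)$-ladder and fix a Bayesian truthful mechanism. Let $\bar\Delta A^\tau(V)$ be its expected total consumption in round $\tau$ of scenario $V$. There are numbers $a^\tau(V)\in[0,1]$, nondecreasing in $\tau$ and depending only on $V^1,\dots,V^\tau$, such that*

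$$\mathbb E_V\sum_{\tau\le H}\beta_\tau\,|A^\tau(V)-a^\tau(V)|\ \le\ \frac1K+\frac{2\beta_1H}{\Gamma}+\sum_{\tau>H}\beta_\tau .$$

*Proof.* Choose a buyer uniformly at random, give her the Claim $d_k$, and let everyone declare truthfully. Let $d_kz_k^\tau$ be her consumption in round $\tau$. Let $I_k^\tau$ be the indicator that her deliveries through round $\tau$ total at least $Hd_{k-1}$. Write $\langle f\rangle=\mathbb E\sum_{\tau\le H}\beta_\tau f^\tau$ and $\sigma=\sum_{\tau>H}\beta_\tau$.

The rounds with $I_k^\tau=0$ form an initial segment, in which she consumes at most $Hd_{k-1}=Hd_k/\Gamma$ in total. Since $z_k^\tau\le1$,

$$\langle(z_k-I_k)^+\rangle\le\beta_1H/\Gamma.\tag{2}$$

Now let $k\ge2$, and suppose that her Claim is $d_{k-1}$ but she declares $d_k$. She gets the same deliveries as above. If $I_k^\tau=1$ and $\tau\le H$, she has received at least $Hd_{k-1}$ and has previously consumed at most $(\tau-1)d_{k-1}$. Her Claim is then fully met in round $\tau$.

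The lie thus yields expected utility at least $d_{k-1}\langle I_k\rangle$. The truth yields at most $d_{k-1}(\langle z_{k-1}\rangle+\sigma)$. Hence $\langle I_k\rangle\le\langle z_{k-1}\rangle+\sigma$, and summing over $k$ gives

$$\sum_{k=1}^K\langle I_k-z_k\rangle\ \le\ \langle I_1\rangle-\langle z_K\rangle+K\sigma\ \le\ 1+K\sigma.\tag{3}$$

By (2), (3) and the identity $|z-I|=(I-z)+2(z-I)^+$,

$$\frac1K\sum_k\langle|z_k-I_k|\rangle\le\frac1K+\frac{2\beta_1H}\Gamma+\sigma.$$

All values of the ladder contribute equally to $\bar\Delta$, so $A^\tau(V)=\frac1K\sum_k\mathbb E[z_k^\tau\mid V]$. Define $a^\tau(V)=\frac1K\sum_k\mathbb E[I_k^\tau\mid V]$. This is nondecreasing in $\tau$. It depends only on $V^1,\dots,V^\tau$, by Definition 1 and the independence of Claims and supply. The triangle inequality completes the proof. ∎

To prove (b), apply Lemma 2 with $H=T$. There are finitely many pairs of a scenario and a round, and each has positive weight. For large $K$ and $\Gamma$, we therefore have $|A^\tau(V)-a^\tau(V)|\le\varepsilon'$ for all of them, where $\varepsilon'=\varepsilon/(2\bar\Delta)$. The choice of $K$ and $\Gamma$ depends neither on $n$ nor on the mechanism.

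Put $c^\tau=\bar\Delta\,(a^\tau-\varepsilon')^+$. These volumes are nondecreasing and within $\varepsilon$ of expected consumption. They never exceed expected consumption, so they satisfy the supply constraints. Finally, choose $d_0$ so that the expected total Claim is $\bar\Delta$, and take $n$ large. The law of large numbers gives the required concentration. This proves Theorem 1. ∎

### 3.3 Tight bounds on the frustration

We now consider the undiscounted case without a forecast. Write $r_\tau=T+1-\tau$ for the number of rounds left. The *annuity plan* spreads each shipment evenly over these rounds:

$$c^\tau=\sum_{s\le\tau}\frac{V^s}{r_s}.$$

It is a ratchet plan. By Theorem 1, its total utility is $W(V,\Delta)=\sum_\tau\min\{c^\tau,\Delta\}$.

**Theorem 2.** *In the undiscounted case, the following hold.*

(a) *The Ratchet mechanism with the annuity plan has aggregate frustration at most $1/e$, for all supplies and Claims.*

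(b) *For every sequence $V$ and all $\bar\Delta,\varepsilon>0$, there is a prior with the following properties. Supply is $V$ with probability at least $1-\varepsilon$, and the total Claim is concentrated at $\bar\Delta$ as in Theorem 1. Given supply $V$, every Bayesian truthful mechanism has expected total utility at most $W(V,\bar\Delta)+\varepsilon$.*

(c) *For the constant supply $\mathbf 1=(1,\dots,1)$, we have $W(\mathbf 1,1)\le(1-1/e)T+2$. Hence no truthful mechanism can replace $1/e$ in (a) by a smaller constant for all $n$ and $T$.*

Take $V=\mathbf 1$ and $\bar\Delta=1-\varepsilon$. With probability at least $1-2\varepsilon$, there is enough Good for everyone in every round. Yet as $\varepsilon\to0$ and $T\to\infty$, every equilibrium covered by Remark 1 leaves at least a $1/e-o(1)$ share of the expected need unmet.

*Proof.* Label the units of Good by real numbers $z>0$ in order of arrival. Let $r(z)=r_\tau$ if unit $z$ arrives in round $\tau$.

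If $c^T\le\Delta$, then $W=W(V,\Delta)$ equals the total supply. Otherwise, each unit $dz$ raises the volume of every remaining round by $dz/r(z)$, until the volume reaches $\Delta$. The units used up to that point are consumed in full, and later units add nothing. Thus

$$W\text{ is the total supply,}\qquad\text{or}\qquad\int_0^W\frac{dz}{r(z)}=\Delta.\tag{4}$$

(a) We may assume $W<U^*$, so the second case of (4) holds. Apply (1) at the horizon $T$, with $s$ the round before the arrival of unit $z$. This gives $U^*\le z+\Delta\,r(z)$. Therefore

$$1=\int_0^W\frac{dz}{\Delta\,r(z)}\le\int_0^W\frac{dz}{U^*-z}=\ln\frac{U^*}{U^*-W},$$

and so $U^*-W\le U^*/e$.

(b) For $\tau=1,\dots,T$, include the scenario that agrees with $V$ through round $\tau$ and is zero afterwards. Give all these scenarios positive probability, and give $V$ probability at least $1-\varepsilon$. By Theorem 1(b) with accuracy $\varepsilon/T$, it suffices to show that every ratchet plan $\tilde c\le\bar\Delta$ has total volume at most $W(V,\bar\Delta)$ on $V$.

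On $V$, put $y_\tau=(\tilde c^\tau-\tilde c^{\tau-1})r_\tau\ge0$, where $\tilde c^0=0$. The total volume is $Y=\sum_\tau y_\tau$. If supply stops after round $\tau$, the plan must still maintain the volume $\tilde c^\tau$ until the end. Consequently

$$\sum_{s\le\tau}y_s\le\sum_{s\le\tau}V^s\quad\text{for all }\tau,\qquad\qquad\sum_\tau\frac{y_\tau}{r_\tau}\le\bar\Delta.\tag{5}$$

By the first condition, $Y$ is at most the total supply, and the $z$-th unit of $y$ occurs no earlier than the $z$-th unit of $V$. Since $1/r_\tau$ increases with $\tau$, the second condition gives $\int_0^Ydz/r(z)\le\bar\Delta$. Now (4) yields $Y\le W(V,\bar\Delta)$.

(c) For constant supply, $c^\tau\ge\ln\frac{T+1}{T+1-\tau}$, which is at least $1$ once $\tau\ge(1-1/e)(T+1)$. Shipments after the first such round add nothing to $W(\mathbf 1,1)$, which gives the bound. The centralized distribution has $U^*=T\min\{1,\Delta\}$. The last assertion follows from (b) with $\bar\Delta=1$. ∎

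The loss shrinks in proportion to the part of supply that is guaranteed.

**Corollary 1.** *In the undiscounted case, suppose it is known only that $\theta\le V^\tau\le1$ in each round. The least aggregate frustration that truthful mechanisms can guarantee for all $n$ and $T$ is $(1-\theta)/e$.*

*Proof.* Issue $\theta$ in each round, plus the annuity plan of $V-\theta\mathbf 1$. Nothing is lost if $\Delta\le\theta$. Otherwise, (1) shows that supply $V-\theta\mathbf 1$ and total Claim $\Delta-\theta$ have benchmark $U^*-\theta T$. By Theorem 2(a), the loss is at most $(U^*-\theta T)/e$. This is at most $(1-\theta)U^*/e$, because $U^*\le T$.

For the converse, repeat the proof of Theorem 2(b) with $V=\mathbf 1$ and $\bar\Delta=1$, letting supply drop to $\theta$ instead of zero. The first bound in (5) becomes $\theta T+(1-\theta)\tau$. This is the cumulative supply of a sequence whose annuity plan is $\theta$ plus $1-\theta$ times that of $\mathbf 1$. Hence $Y\le\theta T+(1-\theta)W(\mathbf 1,1)$, and Theorem 2(c) applies. ∎

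## 4 Beyond a Fixed Horizon and Constant Claims

### 4.1 Infinite horizon

Let $T=\infty$ and $\beta_\tau=(1-\delta)\delta^{\tau-1}$. If supply can stop at any time, the only ratchet plan is zero. We therefore restrict true and declared Claims to a known interval $[1,\kappa]$, and ask how the guarantee depends on $\kappa$.

**Theorem 3.** *There is an absolute constant $C$ such that the following hold for all $\delta\in[1/2,1)$ and $\kappa\ge16$.*

(a) *A truthful randomized mechanism has $\mathbb E[U]\ge U^*/(C\ln\ln\kappa)$, for every number of buyers, every supply sequence and all Claims in $[1,\kappa]$.*

(b) *There is a prior, with Claims in $[1,\kappa]$ and a single known supply sequence, under which every Bayesian truthful mechanism has $\mathbb E[U]\le C\,\mathbb E[U^*]/\ln\ln\kappa$.*

*Proof.* Put $h=\lceil1/(1-\delta)\rceil$. We use the elementary bounds

$$1/h\le1-\delta\le2/h,\qquad\delta^{h-1}\ge1/4,\qquad1/8\le\delta^h\le1/e.$$

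The mechanism serves each buyer rarely and in bulk, so that a still larger delivery is worth little to her. A small risk of receiving nothing is then enough to deter exaggeration.

Let $\ell\ge2$ be the least integer with $8\ell e^{-\ell}\ln\kappa\le\ln2$, so that $\ell=O(\ln\ln\kappa)$. Define

$$L=\ell h,\qquad\eta_k=\frac{k(1-\delta)\delta^k}{1-\delta^k},\qquad\alpha=\eta_{L-1}.$$

Divide time into blocks of $h$ rounds, and let $Y_j$ be the supply arriving in block $j$. The mechanism runs as follows.

1. At the start, each buyer gets an independent uniform residue modulo $\ell$.
2. In round $jh$, the buyers whose residue is $j\bmod\ell$ are called in a fixed order.
3. If $y$ units of $Y_j$ remain when $b$ is called, then $q_b=\min\{LD_b,y\}$ units are set aside for her. They are delivered with probability $\min\{1,(L/q_b)^\alpha\}$.
4. Any part of $Y_j$ that is not delivered in this round is never used.

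Since $\delta^{L-1}\le2e^{-\ell}\le1/2$ and $L(1-\delta)\le2\ell$, we have $\alpha\le8\ell e^{-\ell}$. Every delivery probability is therefore at least $\kappa^{-\alpha}\ge1/2$.

Let $\psi$ be the piecewise linear function with $\psi(0)=0$ and slope $(1-\delta)\delta^k$ on $(k,k+1)$. On its own, a delivery of $q$ units in round $\tau$ is worth $\delta^{\tau-1}D\,\psi(q/D)$ to a buyer with Claim $D$. Call this its *stand-alone value*.

**Lemma 3.** *The mechanism is truthful.*

*Proof.* We first show that $s^{-\alpha}\psi(s)$ is nondecreasing on $(0,L]$ and nonincreasing on $[L,\infty)$. The elasticity $s\psi'(s)/\psi(s)$ equals $1$ on $(0,1)$. On $(k,k+1)$ with $k\ge1$, it increases from $\eta_k$ to $\eta_{k+1}/\delta$. The sequence $\eta_k=(1-\delta)k/(\delta^{-k}-1)$ decreases from $\eta_1=\delta$. So the elasticity is at least $\alpha$ below $L$. Above $L$ it is at most

$$\frac{\eta_{L+1}}\delta=\frac{(L+1)(1-\delta)\delta^L}{1-\delta^{L+1}}\le\eta_{L-1}=\alpha,$$

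because $L(1-\delta)\ge2$ implies $(L+1)\delta\le L-1$.

Fix the residues and the other declarations. The amount $y$ remaining at any call of $b$ does not depend on her declaration. If $y\le L$, all declarations have the same effect at this call. Otherwise her declaration selects some $q\in[L,y]$, whose expected stand-alone value is proportional to $q^{-\alpha}\psi(q/D_b)$. By the previous paragraph, the truthful choice $q=\min\{LD_b,y\}$ maximizes it.

Her utility is always at most the sum of the stand-alone values of her deliveries. To see this, split her consumption according to the delivery it came from. Each part is worth at most as much as consuming that delivery alone at full speed. Under the true declaration equality holds, since each delivery lasts at most $L$ rounds and her calls are $L$ rounds apart. The truth is therefore optimal. ∎

**Lemma 4.** *The mechanism has $\mathbb E[U]\ge U^*/(128\ell)$.*

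*Proof.* We have $\psi(s)\ge1-e^{-(1-\delta)s}\ge\frac12\min\{s/h,1\}$. Put $Z_j=\sum_b\min\{q_b/h,D_b\}$, where $q_b$ refers to block $j$ and is zero if $b$ is not called. Block $j$ contributes at least $\frac14\delta^{jh-1}\mathbb E[Z_j]$ to expected utility. We claim that

$$\mathbb E[Z_j]\ge\frac1{4\ell}\min\{Y_j/h,\Delta\}.\tag{6}$$

Let $E$ be the event that the requests $LD_b$ of the called buyers total at least $Y_j/2$. Since $q_b\le\ell hD_b$, we always have $Z_j\ge\sum_bq_b/(\ell h)$. On $E$ this is at least $Y_j/(2\ell h)$, which proves (6) if $\Pr[E]\ge1/2$.

Otherwise, fix $b$. With probability at least $1/2$, the other called buyers request less than $Y_j/2$. Independently, $b$ is called with probability $1/\ell$. When both happen, her term in $Z_j$ is at least $\min\{Y_j/(2h),D_b\}$. Summing over $b$ gives (6).

Under any distribution, the Good of block $j$ is consumed after round $(j-1)h$, at a rate of at most $\Delta$. Its contribution to $U^*$ is thus at most

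$$\delta^{(j-1)h}\min\{(1-\delta)Y_j,\Delta\}\le8\,\delta^{jh-1}\min\{Y_j/h,\Delta\}.$$

Comparing with (6) and summing over $j$ proves the lemma. ∎

This establishes (a). For (b), let $m$ be the largest integer such that the ladder with $K=\Gamma=128^m$ and $d_1=1$ fits in $[1,\kappa]$. For large $\kappa$ we have $m\ge1$ and $m=\Theta(\ln\ln\kappa)$. For bounded $\kappa$, the claim follows from $U\le U^*$.

Let $h\bar\Delta$ units arrive in round $1$, and nothing later. For large $n$, the event $\Delta\ge\bar\Delta/2$ has probability at least $1/2$. On this event $U^*\ge(1-\delta^h)\bar\Delta/2$, so $\mathbb E[U^*]\ge\bar\Delta/8$.

Lemma 2 with $H=6mh$ gives

$$\sum_{\tau\le H}\beta_\tau|A^\tau-a^\tau|\le\frac{1+24m}{128^m}+e^{-6m}\le14\cdot64^{-m}.$$

For $\tau\le2mh$ we have $\beta_\tau\ge64^{-m}/h$, so $\sum_{\tau\le2mh}|A^\tau-a^\tau|\le14h$. The supply constraint gives $\sum_\tau A^\tau\le h$. Hence $\sum_{\tau\le2mh}a^\tau\le15h$, and monotonicity yields $a^{mh}\le15/m$. Splitting the utility at round $mh$ and using $A^\tau\le1$,

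$$\frac{\mathbb E[U]}{\bar\Delta}\le\frac{15}m+14\cdot64^{-m}+e^{-m}\le\frac{16}m.$$

Thus $\mathbb E[U]\le128\,\mathbb E[U^*]/m$, which proves Theorem 3. ∎

### 4.2 Time-dependent Claims

We return to the undiscounted case without a forecast. Each buyer now has a private sequence of Claims $D_b^1,\dots,D_b^T\ge0$, which she knows and declares at the start. The bound $1/e$ survives, but it requires randomization.

The randomized upper bound below is the Ranking argument of Karp et al. [1990], in the form given by Devanur et al. [2013]. Hathcock et al. [2024] prove such a bound for all matroid rank utilities. We include the short proof for our case.

**Proposition 1.** *With time-dependent Claims known to the buyers in advance, the least aggregate frustration that truthful mechanisms can guarantee for all $n$ and $T$ is $1/e$. For deterministic mechanisms it is $1/2$.*

*Proof.* Order the buyers. Give each arriving unit to the first buyer whose stock, computed from her declaration, does not yet cover her remaining Claims. The units offered to $b$ are those left by the earlier buyers, and they do not depend on her declaration. The truth gives her as much utility as taking all of them, so the mechanism is truthful. Every delivered unit is consumed.

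Let $O_b$ be the set of units that $b$ consumes under the centralized distribution. Her utility $u_b$ is at least the measure of the part of $O_b$ offered to her. Undelivered units are offered to everyone. So the undelivered part of $\bigcup_bO_b$ has measure at most $U$, as does its delivered part. Hence $U\ge U^*/2$ for every order.

Now order the buyers by independent uniform ranks $\xi_b\in[0,1]$. Let $\xi(z)$ be the rank of the recipient of unit $z$, or $1$ if there is none. Let $\xi_{-b}(z)$ be the same quantity with $b$ removed. Each buyer takes an interval of units, and a later start cannot make her interval end earlier. Inserting $b$ therefore only delays the buyers behind her, so $\xi(z)\le\xi_{-b}(z)$.

Unit $z$ is offered to $b$ whenever $\xi_b<\xi_{-b}(z)$. Averaging over $\xi_b$ with the other ranks fixed gives

$$\mathbb E\Big[e^{\xi_b-1}u_b+\int_{O_b}\big(1-e^{\xi(z)-1}\big)dz\Big]\ge\int_{O_b}\Big(e^{\xi_{-b}(z)-1}-\tfrac1e+1-e^{\xi_{-b}(z)-1}\Big)dz=\Big(1-\tfrac1e\Big)|O_b|.$$

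The bracketed terms on the left sum over $b$ to at most $U$. Thus $\mathbb E[U]\ge(1-1/e)U^*$, and Theorem 2 shows that this is tight.

Finally, suppose that a deterministic truthful mechanism always has $U\ge(1/2+\varepsilon)U^*$, where $0<\varepsilon\le1/2$. Take $T=2$ and $n\ge(1+\varepsilon)/\varepsilon$ buyers, each with Claims $(0,(1+\varepsilon)/n)$. Replace the Claims of one buyer $b$ by $(1,0)$, and let the supply be $(1,2)$. Then $U^*\ge2$, while the others consume at most $1+\varepsilon$. So $b$ receives at least $\varepsilon\ge(1+\varepsilon)/n$ in the first round.

She receives the same amount if the supply is $(1,0)$. Under that supply, each buyer in the original profile can therefore secure her whole need by lying. Truthfulness requires delivering $1+\varepsilon$ units when only one exists, a contradiction. ∎

## 5 Conclusion

We have determined what private Claims cost in the worst case when buyers can store the Good and do not value money. Over a finite horizon, an authority can truthfully follow any feasible plan that never cuts the total ration. Against sufficiently dispersed Claims it can do essentially nothing else, whether or not Right is traded. Without a forecast or discounting, the resulting aggregate frustration is $1/e$. Over a discounted infinite horizon, the attainable share of utility tends to zero with the range of Claims, but only at a doubly logarithmic rate.

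**Future work.** Three restrictions remain. First, the ladder needs a range of Claims that is at least exponential in $1/\varepsilon$. We do not know the best finite-horizon guarantee for a moderate range. Second, the lower bounds assume that incomes reveal nothing about Claims and that consumption cannot be verified. Either kind of information could weaken the ratchet. Third, aggregate frustration measures total unmet need. It remains open which individual entitlements that depend on Claims, such as proportional shares, can be approximated truthfully under varying supply.

## References

- M. Babaioff, L. Blumrosen, and A. Roth. 2015. Auctions with online supply. *Games and Economic Behavior* 90.
- G. P. Cachon and M. A. Lariviere. 1999. Capacity choice and allocation: Strategic behavior and supply chain performance. *Management Science* 45(8).
- H. L. Cole and N. R. Kocherlakota. 2001. Efficient allocations with hidden income and hidden storage. *Review of Economic Studies* 68(3).
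- N. R. Devanur, K. Jain, and R. D. Kleinberg. 2013. Randomized primal-dual analysis of RANKING for online bipartite matching. In *SODA*.
- P. H. Dybvig. 1995. Dusenberry's ratcheting of consumption: Optimal dynamic consumption and investment given intolerance for any decline in standard of living. *Review of Economic Studies* 62(2).
- R. Freeman, S. M. Zahedi, V. Conitzer, and B. C. Lee. 2018. Dynamic proportional sharing: A game-theoretic approach. *Proceedings of the ACM on Measurement and Analysis of Computing Systems* 2(1).
- G. Goel, V. Mirrokni, and R. Paes Leme. 2013. Clinching auctions with online supply. In *SODA*.
- D. Hathcock, B. Jin, K. Patton, S. Sarkar, and M. Zlatin. 2024. The online submodular assignment problem. In *FOCS*.
- A. Jedličková, M. Loebl, and D. Sychrovský. 2022. Critical distribution system. arXiv:2207.00898.
- R. M. Karp, U. V. Vazirani, and V. V. Vazirani. 1990. An optimal algorithm for on-line bipartite matching. In *STOC*.
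- H. L. Lee, V. Padmanabhan, and S. Whang. 1997. Information distortion in a supply chain: The bullwhip effect. *Management Science* 43(4).
- R. Salamat, S. R. Sinclair, and S. M. R. Iravani. 2026. Incentive compatible mechanisms for sequential fair resource allocation with private demands. arXiv:2611.26800.
- Y. Sprumont. 1991. The division problem with single-peaked preferences: A characterization of the uniform allocation rule. *Econometrica* 59(2).
- D. Sychrovský, J. Černý, and M. Loebl. 2025. Distribution through repeated market with buying rights. arXiv:2505.17271.
- Y. Zumer, E. Segal-Halevi, and D. Sarne. 2026. Bankruptcy rules for strategic agents. arXiv:2611.04859.
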